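# Sharp Step Size Conditions for the Fully Stochastic Primal-Dual Algorithm with a Bounded Saddle Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fully stochastic primal-dual algorithm of Bianchi, Hachem and Salim is known to converge when its steps are square summable. We determine how far this condition can be relaxed for problems with a bounded saddle set, under moment and linear growth assumptions. Convergence means that the averaged iterates approach this set almost surely. Let the primal and dual steps be $\gamma_1n^{-a}$ and $\sigma_1n^{-b}$ with $a,b\in(0,1)$, and let $\nu$ bound the second moment of the random matrix. Convergence holds for all such problems if and only if $a+b>1$, or $a+b=1$ and $\gamma_1\sigma_1\nu\le\min(1/2,2a,2b)$. Two small linear programs show that the constant is sharp. On one of them, the averages converge to a wrong point with positive probability. For a common step $\gamma_1/\sqrt n$ and domains with nonempty interior, a deterministic matrix has critical constant $1$, so sampling the matrix halves the constant.

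## 1 Introduction

Let $\mathcal X$ and $\mathcal V$ be Euclidean spaces, and consider the convex problem
$$\min_{x\in\mathcal X}\ \mathsf F(x)+\mathsf G(x)+\mathsf H(\mathsf Lx),\tag{1}$$
whose Lagrangian is $\mathsf F(x)+\mathsf G(x)-\mathsf H^\star(\lambda)+\langle\mathsf Lx,\lambda\rangle$. The problem is fully stochastic when $\mathsf F$, $\mathsf G$, $\mathsf H^\star$ and the matrix $\mathsf L$ are expectations, accessible only through i.i.d. samples. Bianchi, Hachem and Salim [1] gave a primal-dual algorithm for this setting. Using [2], they proved that its averaged iterates converge almost surely (a.s.) to a saddle point, for a common primal and dual step in $\ell^2\setminus\ell^1$.

This excludes the usual step $n^{-1/2}$, as well as distinct primal and dual steps. For problems with a bounded saddle set, we find exactly which pairs of power steps with exponents in $(0,1)$ bring the averages to this set. The boundary comes from two instabilities, both caused by the noise on $\mathsf L$. In the first, a growing oscillation averages out, but it injects noise into another coordinate and biases it. In the second, a large multiplier shakes the primal iterate away from a bound constraint, which makes the multiplier grow further.

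On bounded domains, with bounded second moments, the classical analysis [3] needs no square summability. It does not apply here, because the noise grows with the iterates. The recent methods [4,5] handle such noise with steps of order $n^{-1/2}$, but they modify the iteration by pulling it toward an anchor. Linear recursions with imaginary eigenvalues are treated in [6], with a constant step tuned to the horizon. A divergence example for a stochastic extragradient method with two step sequences is given in [7]. That explicit steps spiral outward on a bilinear problem is classical, and this gives the easy negative cases of Section 4.1. We know of no earlier sharp step size condition for the algorithm of [1].

Section 2 states the results and the counterexamples. Sections 3 and 4 prove sufficiency and necessity.

**Some notations.** We write $z_n=(x_n,\lambda_n)$ and $\Delta z_n=z_{n+1}-z_n$. The symbol $\mathbb E_n$ denotes expectation given the first $n$ samples, and $\iota_K$ is the convex indicator of $K$. The constant $C$ is deterministic and may change from line to line.

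## 2 Problem description and main results

The model is that of [1]. Let $f,g,p$ be convex normal integrands and $L$ a random matrix on a complete probability space $(\Xi,\mathscr G,\mu)$. Assume that $\mathsf F=\mathbb E_\mu f$ is finite, that $\mathsf G=\mathbb E_\mu g$ and $\mathsf H^\star=\mathbb E_\mu p$ are proper and lower semicontinuous, and that $\mathsf L=\mathbb E_\mu L$. Let $\widetilde\nabla f$ be a measurable subgradient of $f$. Given i.i.d. samples $\xi_n\sim\mu$ and positive steps, the algorithm is
$$\begin{aligned}x_{n+1}&=\operatorname{prox}_{\gamma_{n+1}g(\xi_{n+1},\cdot)}\big(x_n-\gamma_{n+1}(\widetilde\nabla f(\xi_{n+1},x_n)+L(\xi_{n+1})^T\lambda_n)\big),\\ \lambda_{n+1}&=\operatorname{prox}_{\sigma_{n+1}p(\xi_{n+1},\cdot)}\big(\lambda_n+\sigma_{n+1}L(\xi_{n+1})x_n\big).\end{aligned}\tag{2}$$
Its output is
$$\bar x_n=\frac{\sum_{k=1}^n\gamma_kx_k}{\sum_{k=1}^n\gamma_k},\qquad \bar\lambda_n=\frac{\sum_{k=1}^n\sigma_k\lambda_k}{\sum_{k=1}^n\sigma_k}.$$
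The case studied in [1] is $\sigma_n=\gamma_n$.

For $\nu>0$ and $r\ge2$, let $\mathscr P(\nu,r)$ be the class of problems satisfying the following assumptions.

1. The set $\mathcal S$ of saddle points is nonempty and bounded.
2. For some $(x_\star,\lambda_\star)\in\mathcal S$, there are square integrable selections $\varphi_f,\varphi_g,\varphi_p$ of $\partial f(\cdot,x_\star)$, $\partial g(\cdot,x_\star)$, $\partial p(\cdot,\lambda_\star)$ such that $\mathbb E_\mu(\varphi_f+\varphi_g)=-\mathsf L^T\lambda_\star$ and $\mathbb E_\mu\varphi_p=\mathsf Lx_\star$.
3. $L$ is square integrable, with $\|\mathbb E_\mu L^TL\|\le\nu$ and $\|\mathbb E_\mu LL^T\|\le\nu$.
4. $\|\widetilde\nabla f(s,x)\|\le\beta(s)(1+\|x\|)$, where $\mathbb E_\mu\beta^r<\infty$.

The steps are called *admissible* for a class if $\operatorname{dist}((\bar x_n,\bar\lambda_n),\mathcal S)\to0$ a.s. for every problem in the class and every deterministic initial point.

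**Theorem 2.1.** *Let $\gamma_n=\gamma_1n^{-a}$ and $\sigma_n=\sigma_1n^{-b}$ with $a,b\in(0,1)$. Let $r\ge2$ with $r>1/a$, and set $\kappa=\gamma_1\sigma_1\nu$. These steps are admissible for $\mathscr P(\nu,r)$ if and only if*
$$a+b>1,\qquad\text{or}\qquad a+b=1\ \text{ and }\ \kappa\le\min\left(\tfrac12,\,2a,\,2b\right).\tag{3}$$

**Theorem 2.2.** *Let $\gamma_n=\sigma_n=\gamma_1/\sqrt n$ and $r>2$. Consider the problems of $\mathscr P(\nu,r)$ in which $L$ is deterministic and $\operatorname{dom}\mathsf G$, $\operatorname{dom}\mathsf H^\star$ have nonempty interior. The steps are admissible for this class if and only if $\kappa=\gamma_1^2\nu<1$.*

**Theorem 2.3.** *Let $\gamma_n=\sigma_n$ be any bounded positive sequence outside $\ell^1$. It is admissible for $\bigcup_\nu\mathscr P(\nu,2)$ if and only if*
$$\sum_{k\le n}\gamma_k^2=o\Big(\log\sum_{k\le n}\gamma_k\Big).$$

Let us compare the hypotheses with those of [1]. Assumptions 2 and 3 are weaker, and Assumption 4 is made there with $r\ge4$. No interchange of expectation and subdifferential is needed, and no linear regularity of the random domains. On the other hand, $\mathcal S$ must be bounded, and we obtain convergence to $\mathcal S$, which is convergence to the saddle point when it is unique.

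The conclusion of [1] itself cannot survive outside $\ell^2$. Indeed, take $f(s,x)=sx$ with $s$ standard Gaussian, and $g,p,L$ equal to zero. Then $\bar x_n$ is Gaussian, with variance tending to $\sum_k\gamma_k^2$.

We now give the two counterexamples. In both, $a+b=1$, $a\le b$, $f=0$, and only $L$ is random. They satisfy all the hypotheses of [1] other than those on the steps.

**Example 1** ($\kappa>1/2$). Let $x=(y,u)\in\mathbb R^2$ and $\lambda\in\mathbb R$. With $\xi$ a fair random sign, set
$$g(x)=u+\iota_{[0,1]}(u),\qquad p=0,\qquad L(\xi)=(\omega,\ \varsigma\xi).$$
Choose $\omega>0$ such that $\kappa':=\gamma_1\sigma_1\omega^2$ lies strictly between $1/2$ and $\min(\kappa,1/2+a)$, and any $\varsigma>0$ with $\omega^2+\varsigma^2\le\nu$. The problem is to minimize $u\in[0,1]$ subject to $y=0$, and its only saddle point is the origin. If $(y_0,\lambda_0)\ne0$, then with positive probability
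$$(\bar y_n,\bar u_n,\bar\lambda_n)\to(0,\tfrac12,0).$$
The noise level $\varsigma$ can be arbitrarily small.

**Example 2** ($\kappa>2a$). Let $x,\lambda\in\mathbb R$. Choose $\eta>0$ with $\kappa(1-3\eta)>2a$, and let $\xi$ be a random sign with mean $\eta$. Set
$$g=\iota_{[0,\infty)},\qquad p(\lambda)=\eta\sqrt\nu\,\lambda,\qquad L(\xi)=\sqrt\nu\,\xi .$$
The constraint is $x=1$, and the only saddle point is $(1,0)$. If $x_0=0$ and $\lambda_0$ is large enough, then $\bar\lambda_n\to\infty$ with positive probability.

## 3 Proof of sufficiency

We use the Robbins–Siegmund theorem [8] in the following form. Suppose that nonnegative integrable adapted sequences satisfy $\mathbb E_nU_{n+1}+U'_n\le(1+c_n)U_n+c_n$, with $c_n\ge0$ deterministic and summable. Then $U_n$ converges a.s. and $\sum\mathbb EU'_n<\infty$.

We also use two forms of the martingale strong law. Almost surely, $M_n=O(1+\sum_{k<n}\mathbb E_k\|\Delta M_k\|^2)$, and $M_n=o(n)$ on the event $\sum k^{-2}\mathbb E_k\|\Delta M_k\|^2<\infty$.

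### 3.1 One iteration

Move $(x_\star,\lambda_\star)$ to the origin, and replace $f(s,x)$ by $f(s,x_\star+x)-f(s,x_\star)-\langle\varphi_f(s),x\rangle$. Do the same for $g$ and $p$. The new integrands are nonnegative and vanish at $0$. Omitting the argument $\xi_{n+1}$, the iteration becomes
$$\begin{aligned}\Delta x_n&=-\gamma_{n+1}(v+q),& v&=\widetilde\nabla f(x_n)+L^T\lambda_n+e,& q&\in\partial g(x_{n+1}),\\ \Delta\lambda_n&=-\sigma_{n+1}(v'+q'),& v'&=-Lx_n+e',& q'&\in\partial p(\lambda_{n+1}).\end{aligned}\tag{4}$$
Here $e=\varphi_f+\varphi_g+L^T\lambda_\star$ and $e'=\varphi_p-Lx_\star$ are centered and square integrable. By induction, each $z_n$ is square integrable.

Set $A=\mathbb E_\mu(f+g)$ and $B=\mathbb E_\mu p$. Up to a constant, the Lagrangian is $A(x)-B(\lambda)+\langle\mathsf Lx,\lambda\rangle$. Hence $\mathcal S=\mathcal S_1\times\mathcal S_2$, with
$$\mathcal S_1=\{x:A(x)+B^\star(\mathsf Lx)\le0\},\qquad\mathcal S_2=\{\lambda:B(\lambda)+A^\star(-\mathsf L^T\lambda)\le0\}.$$

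By monotonicity, any subgradient of $f$ at $x$ has norm at most the supremum of $\|\widetilde\nabla f\|$ on the unit ball around $x$. After enlarging $\beta$, all subgradients of the new $f$ therefore obey Assumption 4, and $f(y)\le\beta(\|y\|+\|y\|^2)$. Taking $y=\widetilde\nabla f(x)/(4\beta)$ in the inequality $\langle\widetilde\nabla f(x),y-x\rangle\le f(y)$ gives
$$\|\widetilde\nabla f(x)\|^2\le8\beta\langle\widetilde\nabla f(x),x\rangle+2\beta^2.\tag{5}$$

Define the energies $X_n=\|x_n\|^2/\gamma_n$, $Y_n=\|\lambda_n\|^2/\sigma_n$ and $W_n=X_n+Y_n$, and the dissipation
$$D_n=\mathbb E_n\Big[\langle\widetilde\nabla f(x_n),x_n\rangle+\langle q,x_{n+1}\rangle+\langle q',\lambda_{n+1}\rangle+\tfrac{\gamma_{n+1}}2\|q\|^2+\tfrac{\sigma_{n+1}}2\|q'\|^2\Big].$$
All five terms are nonnegative. Define also
$$T_n=\mathbb E_n\big[\gamma_{n+1}\|v\|^2+\sigma_{n+1}\|v'\|^2\big],\qquad V_n=\mathbb E_n\Big[\frac{\|\Delta x_n\|^2}{\gamma_{n+1}}+\frac{\|\Delta\lambda_n\|^2}{\sigma_{n+1}}\Big].$$
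Square the identity $x_{n+1}+\gamma_{n+1}q=x_n-\gamma_{n+1}v$ and its dual analogue, divide by the steps, and add. The terms $\langle Lx_n,\lambda_n\rangle$ cancel, and we obtain
$$\mathbb E_nW_{n+1}+2D_n=\frac{\|x_n\|^2}{\gamma_{n+1}}+\frac{\|\lambda_n\|^2}{\sigma_{n+1}}+T_n,\qquad V_n\le4D_n+2T_n.\tag{6}$$

Finally, put
$$m_n=-\frac{\mathbb E_n\Delta x_n}{\gamma_{n+1}},\qquad m'_n=-\frac{\mathbb E_n\Delta\lambda_n}{\sigma_{n+1}},\qquad R_n=D_n+\mathbb E_n\|\Delta z_n\|.$$
Let $\mathcal E_1$ and $\mathcal E_2$ be the largest subspaces on which $A$ and $B$ respectively vanish, and let $\mathcal E=\mathcal E_1\times\mathcal E_2$.

**Lemma 3.1.** *Let a hat denote an average over finitely many indices, with arbitrary (possibly random) nonnegative weights summing to one.*

*(i) For each $\eta>0$ there is a constant $C_\eta$ such that*
$$\operatorname{dist}(\hat x,\mathcal S_1)\le\eta+C_\eta(\hat R+\|\hat m'\|),\qquad\operatorname{dist}(\hat\lambda,\mathcal S_2)\le\eta+C_\eta(\hat R+\|\hat m\|).$$

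*(ii) The average of $\operatorname{dist}(z_k,\mathcal E)$ is at most $C(1+\hat R+\|\hat m\|+\|\hat m'\|)$.*

*(iii) $m_n-\mathsf L^T\lambda_n\perp\mathcal E_1$ and $m'_n+\mathsf Lx_n\perp\mathcal E_2$.*

*Proof.* The subgradient inequalities and the nonnegativity of $f,g,p$ give, for all $y,y'$,
$$\langle m_n-\mathsf L^T\lambda_n,y\rangle\le A(y)+D_n,\qquad\langle m'_n+\mathsf Lx_n,y'\rangle\le B(y')+D_n.\tag{7}$$
This proves (iii).

Call $\ell$ a *simple minorant* of $B$ if $\ell=\mathbb E_\mu\ell_s$, where $\ell_s\le p(s,\cdot)$ is affine with bounded measurable coefficients. The function $B$ is the supremum of its simple minorants. To see this, take the tangent at a given point to a Moreau envelope of $p(s,\cdot)$, replace it by $0$ where its coefficients are large, and use monotone convergence. Since $\ell_{\xi_{n+1}}(\lambda_{n+1})\le p(\lambda_{n+1})\le\langle q',\lambda_{n+1}\rangle$, we have
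$$\ell(\lambda_n)\le C_\ell R_n.\tag{8}$$
The same facts hold for $A$ and $x_n$, using sums of minorants of $f$ and $g$.

Thus $B+A^\star(-\mathsf L^T\cdot)$ is the supremum of the affine functions $\psi(\lambda)=\ell(\lambda)-\langle\lambda,\mathsf Ly\rangle-A(y)$, with $y\in\operatorname{dom}A$. By (7) and (8), each of them satisfies $\psi(\hat\lambda)\le C_\psi(\hat R+\|\hat m\|)$. The maximum of finitely many of them exceeds some $c>0$ on the compact set $\{\operatorname{dist}(\cdot,\mathcal S_2)=\eta\}$. This maximum is convex and nonpositive on $\mathcal S_2$, so it is at least $c\operatorname{dist}(\cdot,\mathcal S_2)/\eta$ wherever the distance exceeds $\eta$. This proves (i) for $\lambda$, and the case of $x$ is symmetric.

The slopes of the simple minorants of $B$ lie in $\mathcal E_2^\perp$. They span it, since $B$ is constant along any direction orthogonal to all of them. Choose a basis $(w_i)$ among them. By (8), $\langle w_i,\lambda_k\rangle\le C(1+R_k)$, hence
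$$|\langle w_i,\lambda_k\rangle|\le2C(1+R_k)-\langle w_i,\lambda_k\rangle.$$
Average this inequality and bound $\|\hat\lambda\|$ by (i). Together with the same argument for $x$, this proves (ii). ∎

### 3.2 Sufficiency in Theorem 2.3

Write $t_n=\sum_{k\le n}\gamma_k$ and $s_n=\sum_{k\le n}\gamma_k^2$. Here $T_n\le C\gamma_{n+1}(1+\|z_n\|^2)$, so (6) yields
$$\mathbb E_n\big[1+\|z_{n+1}\|^2+\tfrac14\|\Delta z_n\|^2\big]+\gamma_{n+1}D_n\le e^{C\gamma_{n+1}^2}(1+\|z_n\|^2).$$
Multiply by $e^{-Cs_{n+1}}$ and apply the Robbins–Siegmund theorem. Almost surely, the quantities
$$\|z_n\|^2,\qquad\sum_{k<n}\gamma_{k+1}D_k,\qquad\sum_{k<n}\|\Delta z_k\|^2,\qquad\sum_{k<n}\mathbb E_k\|\Delta z_k\|^2$$
are all $O(e^{Cs_n})$, and $e^{Cs_n}=t_n^{o(1)}$.

Take the weights $\gamma_{k+1}/t_n$ for $0\le k<n$. By Cauchy–Schwarz, $\hat R\to0$ and $\bar z_n-\hat z\to0$. Moreover, $t_n(\hat m,\hat m')$ equals $z_0-z_n$ plus the martingale part of $z_n$, so it is $o(t_n)$. Lemma 3.1(i) concludes. ∎

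### 3.3 Power steps

Assume $a+b\ge1$. Let $\kappa_0=\kappa$ if $a+b=1$, and $\kappa_0=0$ otherwise. For a small $\varepsilon>0$, write
$$\|v\|^2\le(1+n^{-\varepsilon})\|L^T\lambda_n\|^2+4n^\varepsilon\big(\|\widetilde\nabla f(x_n)\|^2+\|e\|^2\big),$$
and similarly for $v'$. On the event $32n^\varepsilon\gamma_n\beta\le1$, use (5). On its complement, use Assumption 4. The integral of $\beta^2$ over this complement is at most $C(n^\varepsilon\gamma_n)^{r-2}$. Since $ra>1$, we obtain for $\varepsilon$ small enough
$$T_n\le D_n+\kappa_0W_n/n+Cn^{-1-\varepsilon}W_n+Cn^{-\varepsilon}.$$
Therefore, by (6),
$$\begin{aligned}\mathbb E_nW_{n+1}+D_n&\le W_n+\frac{aX_n+bY_n+\kappa_0W_n}{n}+Cn^{-1-\varepsilon}W_n+Cn^{-\varepsilon},\\ V_n&\le C(1+D_n+W_n/n).\end{aligned}\tag{9}$$
These inequalities and Lemma 3.1 are symmetric in the two variables, so we assume $a\le b$ from now on.

Let $P(\alpha)$ be the property that $W_n=O(n^\alpha)$ and $\sum n^{-\alpha}D_n<\infty$ a.s. Set $\alpha_0=\max(1,b+\kappa_0)$. Applying the Robbins–Siegmund theorem to $W_n/n^{\alpha_0}$ shows that
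$$W_n/n^{\alpha_0}\ \text{converges a.s.},\qquad\sum_nn^{-\alpha_0}\,\mathbb E\big[D_n+(b-a)X_n/n\big]<\infty.\tag{10}$$

*Property $P(1)$ implies convergence.* Take uniform weights on $\{1,\dots,n\}$. Kronecker's lemma gives $\hat D\to0$, and (9) gives $\hat V=O(1)$. Since $\mathbb E_k\|\Delta z_k\|\le C\sqrt{k^{-a}V_k}$, it follows that $\hat R\to0$.

Next, $\sum_{k\le n}m_k$ is the sum of $-\sum_{k\le n}\Delta x_k/\gamma_{k+1}$ and a martingale. The first term is $O(n^{(1+a)/2})$ by summation by parts. The martingale is $o(n)$ because $\sum k^{a-2}V_k<\infty$. Hence $\hat m\to0$, and likewise $\hat m'\to0$. By Lemma 3.1(i), the Cesàro means of $x_k$ and $\lambda_k$ approach $\mathcal S_1$ and $\mathcal S_2$. Finally, $\bar x_n$ and $\bar\lambda_n$ are convex combinations of these means, in which any fixed mean receives a vanishing weight.

This settles the cases where $\alpha_0=1$, including $a+b>1$, and $a=b=1/2$ with $\kappa\le1/2$.

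### 3.4 Balance of the primal and dual energies

When $a<b$, the exponent $b+\kappa$ would be reached if all the energy were dual. The next lemma shows that, below the level $n^{1+a}$, an excess of dual energy is controlled by the dissipation. Its proof uses a cross term, as in the virial theorem and in hypocoercivity estimates [9].

Let $Jz=(\mathsf L^T\lambda,-\mathsf Lx)$. We treat two cases together, both with $a+b=1$.

- **Case I:** $a<b$. Set $Z_k=Y_k-X_k$.
- **Case II:** $\gamma_n=\sigma_n$, the domains of $A$ and $B$ have nonempty interior, and $\mathcal E$ contains no nonzero $J$-invariant subspace. Set $Z_k=W_k$.

**Lemma 3.2.** *In both cases there are $C,\delta>0$ with the following property. Let $\alpha\in[1,1+a]$, $K>0$ and $N\ge1$. Let $\tau$ be a stopping time such that $W_k\le Kk^\alpha$ for all $k$ in $I=\{k:N\le k<\min(2N,\tau)\}$. Then*
$$\mathbb E\sum_{k\in I}\frac{Z_k}k\le C\sqrt K\ \mathbb E\sum_{k\in I}D_k+O(N^{\alpha-\delta}),\tag{11}$$
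*where the implied constant may depend on $K$, but not on $N$ or $\tau$.*

*Proof.* Constants $C$ do not depend on $K$. Write $\Sigma[U]=\mathbb E\sum_{k\in I}U_k$, and set
$$\Lambda=N^{(\alpha-b)/2}\ge N^{a/2},\qquad\rho=\sqrt K\,N^{(\alpha-1-a)/2}\le\sqrt K.$$
On $I$ we have $\gamma_k\|\lambda_k\|+\sigma_k\|x_k\|\le C\rho$. Call a nonnegative sequence $U$ *small* if
$$\Sigma[U]\le C\,\Sigma[D]+O(N^{1-\delta}\Lambda)$$
for some $\delta>0$ depending only on $a$. Since $\rho N\Lambda=\sqrt KN^\alpha$, the quantity $\rho\,\Sigma[U]$ then obeys the bound in (11).

*Step 1: the distance to $\mathcal E$ is small.* Sum (9) over $I$. This shows that $\Sigma[D]$, $\Sigma[V]$ and $\mathbb E[W_{\min(2N,\tau)};\,I\ne\emptyset]$ are $O(N^\alpha)$. Consequently,
$$\Sigma[\|\Delta x\|^2]=O(N^{\alpha-a}),\qquad\Sigma[\|\Delta\lambda\|^2]=O(\Lambda^2),\qquad\Sigma[\|\Delta z\|]=O(N^b\Lambda).$$
In particular, $1+R$ is small.

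Let $I'$ be the intersection of $I$ with a deterministic interval. Split $\sum_{I'}m_k$ as in Section 3.3, and use summation by parts and the orthogonality of martingale increments. This gives
$$\mathbb E\Big\|\sum_{I'}m_k\Big\|\le CN^a\Big(\mathbb E\max_I\|x_k\|+\Sigma[\|\Delta x\|^2]^{1/2}\Big)=O(N^{1/2}\Lambda).\tag{12}$$
In the same way, $\mathbb E\|\sum_{I'}m'_k\|=O(N^b\Lambda)$. Lemma 3.1(ii), applied on $I$, now shows that $\operatorname{dist}(z_k,\mathcal E)$ is small.

*Step 2 (Case I): the nonoscillating part of $\lambda$ is small.* Let $P_1,P_2$ be the orthogonal projections onto $\mathcal E_1,\mathcal E_2$, and let $M=P_2\mathsf LP_1$. Let $\lambda^0$ be the projection of $\lambda$ onto $\mathcal E_2\cap(\operatorname{ran}M)^\perp$. By Lemma 3.1(iii),
$$\|\mathbb E_k\Delta\lambda^0_k\|\le CN^{-b}\operatorname{dist}(z_k,\mathcal E).$$
Cut $[N,2N)$ into $O(N^a)$ intervals of length at most $2N^b$, and let $I_j$ be their intersections with $I$. Then
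$$\sum_{I_j}\|\lambda_k^0\|\le\Big\|\sum_{I_j}\lambda_k\Big\|+2N^b\max_{k,l\in I_j}\|\lambda^0_k-\lambda^0_l\|.$$
Take expectations and sum over $j$. By Lemma 3.1(i) and (12), the first terms contribute at most $C\,\Sigma[1+R]+O(N^{a+1/2}\Lambda)$. By the inequalities of Doob and Cauchy–Schwarz, the second terms contribute at most
$$C\,\Sigma[\operatorname{dist}(z,\mathcal E)]+CN^{b+a/2}\,\Sigma[\|\Delta\lambda\|^2]^{1/2}.$$
As $a+1/2<1$ and $b+a/2<1$, the sequence $\|\lambda_k^0\|$ is small.

*Step 3 (Case I): the cross term.* Let $Q_k=\langle M^+\lambda_k,x_k\rangle$, where $M^+$ is the pseudoinverse of $M$. By Lemma 3.1(iii),
$$P_1\mathbb E_k\Delta x_k=-\gamma_{k+1}P_1\mathsf L^T\lambda_k,\qquad P_2\mathbb E_k\Delta\lambda_k=\sigma_{k+1}P_2\mathsf Lx_k.$$
Moreover, $\langle M^+\lambda,M^T\lambda\rangle=\|\lambda\|^2-\|\lambda^0\|^2-\operatorname{dist}(\lambda,\mathcal E_2)^2$ and $\langle M^+Mx,x\rangle\le\|x\|^2$. Expanding $\Delta Q_k$, we obtain on $I$
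$$\gamma_{k+1}\|\lambda_k\|^2-\sigma_{k+1}\|x_k\|^2\le-\mathbb E_k\Delta Q_k+C\rho\big(\operatorname{dist}(z_k,\mathcal E)+\|\lambda_k^0\|\big)+CV_k/\sqrt k.$$
The left side equals $\gamma_1\sigma_1Z_k/k+O(W_k/k^2)$. Since $|Q_k|\le CW_k/\sqrt k$, the telescoping sum $\Sigma[\Delta Q]$ is $O(N^{\alpha-1/2})$. Summing over $I$ proves (11).

*Step 4 (Case II).* Let $\mathsf q_k=(m_k,m'_k)-Jz_k$. Apply (7) on a small ball around an interior point $w$ of $\operatorname{dom}A\times\operatorname{dom}B$. For some $c>0$, this gives
$$c\|\mathsf q_k\|\le C+2D_k-\langle\mathsf q_k,w\rangle.$$
Sum over $I$, and bound $\|\sum_I\mathsf q_k\|$ by Lemma 3.1(i) and Step 1. It follows that $\|\mathsf q_k\|$ is small.

Let $P$ be the projection onto $\mathcal E^\perp$. An eigenvalue of $J+P$ with unit eigenvector $h$ has real part $\|Ph\|^2$. This is positive, since $\mathcal E$ contains no nonzero invariant subspace. Lyapunov's equation therefore provides a symmetric matrix $\Omega$ with $\|z\|^2=2\langle\Omega z,(J+P)z\rangle$. With $Q_k=\langle\Omega z_k,z_k\rangle$, we get on $I$
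$$\gamma_{k+1}\|z_k\|^2\le-\mathbb E_k\Delta Q_k+C\rho\big(\operatorname{dist}(z_k,\mathcal E)+\|\mathsf q_k\|\big)+CV_k/\sqrt k.$$
We conclude as in Step 3. ∎

### 3.5 Sufficiency in Theorems 2.1 and 2.2

We prove $P(1)$ in Case I when $\kappa\le\min(1/2,2a)$, and in Case II when $\kappa<1$.

*First, $W_n=o(n^{1+a})$ a.s.* This follows from (10), unless we are in Case I with $\kappa=2a$, where $\alpha_0=1+a$. In that situation, let $\tau$ be the first $k$ with $W_k>Kk^{\alpha_0}$. Multiply (11) by $N^{-\alpha_0}$, sum over $N=2^j$, and use (10). We obtain $\mathbb E\sum_{k<\tau}k^{-1-\alpha_0}W_k<\infty$. The limit of $W_n/n^{\alpha_0}$ is thus zero on $\{\tau=\infty\}$, and the probability of this event tends to one as $K\to\infty$.

*Next, the exponent can be lowered.* We may assume $\delta\le\varepsilon$. Suppose that $W_n=o(n^\alpha)$ a.s. for some $\alpha\in(1,1+a]$. We claim that $P(\alpha')$ holds whenever $\alpha'\ge1$ and $\alpha'>\alpha-\delta$.

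Fix $K$ such that $C\sqrt K\le1$ in (11). Given $n_0$, let $\tau$ be the first $k\ge n_0$ with $W_k>Kk^\alpha$, and let $\tau'\in[n_0,\tau]$ be a bounded stopping time. Inequality (11) holds for every stopping time $\min(\tau',n)$, so summation by parts allows decreasing weights to be inserted. Summing over the blocks $N=2^jn_0$ gives
$$\mathbb E\sum_{n_0\le k<\tau'}(k+1)^{-\alpha'}(Z_k/k-D_k)\le C',$$
with $C'$ independent of $\tau'$.

Now $aX_k+bY_k+\kappa W_k\le W_k+cZ_k$, with $c=(b-a)/2$ in Case I and $c=1/2$ in Case II. Multiply (9) by $(k+1)^{-\alpha'}$, use $(1+1/k)(k+1)^{-\alpha'}\le k^{-\alpha'}$, and sum. The error terms are summable before $\tau$. We obtain, uniformly in $\tau'$,
$$\mathbb E\big[W_{\tau'}/(\tau')^{\alpha'}\big]+\tfrac12\,\mathbb E\sum_{n_0\le k<\tau'}(k+1)^{-\alpha'}D_k\le C''.$$
By Markov's inequality at first passage times, and by monotone convergence, both parts of $P(\alpha')$ hold on $\{\tau=\infty\}$. The probability of this event tends to one as $n_0\to\infty$, which proves the claim.

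Finitely many applications of the claim give $P(1)$. This completes the proof of sufficiency in Theorem 2.1.

For Theorem 2.2, it remains to reduce to Case II. Let $\mathcal O=\{z:J^jz\in\mathcal E\text{ for all }j\ge0\}$. This is a product of a primal and a dual subspace, and both $\mathcal O$ and $\mathcal O^\perp$ are $J$-invariant. Being nonnegative with mean zero on $\mathcal E$, the integrands vanish there a.s. As closed convex functions, they are then invariant under translations by $\mathcal E$. Since $L$ is deterministic, (4) splits along $\mathcal O\oplus\mathcal O^\perp$.

The component on $\mathcal O^\perp$ follows a recursion of the form (4) that falls under Case II. Its subgradient of $f$ may depend on the other component, which affects none of our estimates.

The component on $\mathcal O$ satisfies $\Delta z_n=-\gamma_{n+1}(Jz_n+e_{n+1})$, with i.i.d. centered $e_n$. It is $o(\sqrt n)$ by (10), because $\alpha_0<3/2$. Summation by parts gives $J\sum_{k\le n}z_k=o(n)$. Finally, $J$ is injective on $\mathcal O$, because $\mathcal O\cap\ker J$ is contained in the bounded set $\mathcal S$. The means of this component therefore tend to zero. ∎

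## 4 Proof of necessity

When $f=0$, the algorithm is unchanged by exchanging $(x,g,\gamma_n)$ with $(\lambda,p,\sigma_n)$ and replacing $L$ by $-L^T$. We may therefore assume $a\le b$. On the line $a+b=1$, Examples 1 and 2 then cover every failure of (3). The other cases come from a rotation.

### 4.1 The rotation

Take $\mathcal X=\mathcal V=\mathbb R$, $f=g=p=0$ and $L=\omega>0$, so that $\mathcal S=\{0\}$.

*Theorem 2.1 with $a+b<1$.* Let $\omega^2=\nu$. The determinant $\prod_{k\le n}(1+\nu\gamma_k\sigma_k)$ of the map $z_0\mapsto z_n$ grows faster than any power of $n$. However, bounded averages would force $z_n=O(n)$ for every $z_0$.

For common steps, set $\zeta_n=x_n+i\lambda_n$ and $\zeta_0=1$. Then $\zeta_n=(1+i\omega\gamma_n)\zeta_{n-1}$.

*Theorem 2.2.* With $\omega^2=\nu$, we have $|\zeta_n|\asymp n^{\kappa/2}$ and
$$\sum_{k\le n}\gamma_k\zeta_k=\frac{\zeta_n-1}{i\omega}+\sum_{k\le n}\gamma_k(\zeta_k-\zeta_{k-1}).$$
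The last sum is $o(|\zeta_n|)$ by summation by parts. Hence $|\bar\zeta_n|\asymp n^{(\kappa-1)/2}$, which does not tend to zero when $\kappa\ge1$.

*Theorem 2.3.* If the averages are bounded, then $\gamma_n|\zeta_n|=O(t_n)$. Since $|\zeta_n|$ increases,
$$|\zeta_n|^2-1=\omega^2\sum_{k\le n}\gamma_k^2|\zeta_{k-1}|^2=O(t_n^2|\zeta_n|),$$
so $|\zeta_n|=O(t_n^2)$. With $\gamma_*=\sup\gamma_n$, the concavity of the logarithm gives
$$s_n\,\gamma_*^{-2}\log(1+\omega^2\gamma_*^2)\le\log|\zeta_n|^2\le4\log t_n+O(1).$$
As $\omega$ is arbitrary, $s_n=o(\log t_n)$. ∎

### 4.2 Example 1

With $\Pi$ the projection onto $[0,1]$ and $h_n=\varsigma\gamma_{n+1}\lambda_n$, the iteration is
$$\Delta y_n=-\omega\gamma_{n+1}\lambda_n,\qquad\Delta\lambda_n=\sigma_{n+1}(\omega y_n+\varsigma\xi_{n+1}u_n),\qquad u_{n+1}=\Pi(u_n-\gamma_{n+1}-\xi_{n+1}h_n).$$
Set $\theta=1/2+\kappa'\in(1,1+a)$ and $\zeta_n=y_n/\sqrt{\gamma_n}+i\lambda_n/\sqrt{\sigma_n}$.

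*The pair $(y,\lambda)$.* First omit the noise in the equation for $\lambda$. With $Z_n=\lambda_n^2/\sigma_n-y_n^2/\gamma_n$, direct expansion gives
$$\begin{aligned}|\zeta_{n+1}|^2&=\big(1+\theta/n+O(n^{-2})\big)|\zeta_n|^2+(b-a)Z_n/(2n),\\ y_{n+1}\lambda_{n+1}&=y_n\lambda_n-\omega\gamma_1\sigma_1Z_n/n+O(n^{-3/2}|\zeta_n|^2).\end{aligned}$$
The quantity $|\zeta_n|^2+\frac{b-a}{2\omega\gamma_1\sigma_1}y_n\lambda_n$ equals $(1+O(n^{-1/2}))|\zeta_n|^2$. For large $n$, each step multiplies it by $1+\theta/n+O(n^{-3/2})$. Both singular values of the invertible real linear map $\Phi_n:(y_0,\lambda_0)\mapsto\zeta_n$ are therefore of order $n^{\theta/2}$.

With the noise restored, $\Phi_n^{-1}\zeta_n$ is a martingale with increments $O(n^{-(\theta+b)/2})$. It converges a.s. and in $L^2$ to a limit with mean $(y_0,\lambda_0)\ne0$. We work on the event, of positive probability, where this limit is nonzero. There,
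$$|\zeta_n|\asymp n^{\theta/2},\qquad\zeta_{n+1}/\zeta_n=1+i\sqrt{\kappa'/n}+o(n^{-1/2}).$$
Summing the first two recursions by parts yields
$$\sum_{k\le n}\lambda_k=O(n^{(\theta+a)/2}),\qquad\sum_{k\le n}y_k=O(n^{(\theta+b)/2})+o(n).$$
Both sums are $o(n)$, since $\theta+a\le\theta+b<2$.

The phase $\phi_n=\arg\zeta_n$ is equidistributed modulo $2\pi$. Indeed, for each integer $j\ne0$,
$$ij\sqrt{\kappa'}\,e^{ij\phi_k}=\sqrt k\,(e^{ij\phi_{k+1}}-e^{ij\phi_k})+o(1),$$
and summation by parts gives Weyl's criterion.

*The coordinate $u$.* We have $h_n=H_n\sin\phi_n$, where $H_n=\varsigma\gamma_{n+1}\sqrt{\sigma_n}|\zeta_n|$ and $H_n^2\asymp n^{\theta-1-a}\to0$. Fix $\eta\in(0,1/2)$ and a sign $\pm$. Let $\psi$ be a cubic polynomial with
$$\psi''(u)=\pm(u-\tfrac12)-\eta,\qquad\psi'(0)=\eta/2=-\psi'(1).$$
Projecting a point sufficiently close to $[0,1]$ onto this interval does not decrease $\psi$. Thus, for large $k$,
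$$\psi(u_{k+1})-\psi(u_k)\ge-\xi_{k+1}h_k\psi'(u_k)+\tfrac12h_k^2\psi''(u_k)-C(\gamma_k+|h_k|^3).$$

Multiply by $c_k=(h_k^2+\eta H_k^2)^{-1}$, taken to be $0$ if $H_k=0$, and sum up to $n$. We have $c_k=o(k^a)$ with $a\le1/2$, and $|\Delta c_k|=O(c_k/\sqrt k)$. The left side is therefore $o(n)$ by summation by parts. The martingale term has increments $O(k^{1/4})$, so it is $o(n)$. The last term also contributes $o(n)$. Hence
$$\limsup_n\frac1n\sum_{k\le n}\frac{\sin^2\phi_k}{\sin^2\phi_k+\eta}\,\psi''(u_k)\le0.$$
By equidistribution, the mean of $\eta/(\sin^2\phi_k+\eta)$ tends to $\sqrt{\eta/(1+\eta)}$. Since $|\psi''|\le1$ on $[0,1]$, we obtain, for both signs,
$$\limsup_n\ \pm\frac1n\sum_{k\le n}(u_k-\tfrac12)\le\eta+\sqrt\eta.$$
Let $\eta\to0$ along a sequence. The Cesàro means of $(y_k,u_k,\lambda_k)$ tend to $(0,1/2,0)$, and so do the weighted means. ∎

### 4.3 Example 2

Set $h_n=\sqrt\nu\,\gamma_{n+1}\lambda_n$ and $w_n=x_n/h_n$. As long as the multiplier is positive,
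$$\frac{h_{n+1}}{h_n}=\Big(\frac{n+1}{n+2}\Big)^a\Big(1+\frac{\kappa(\xi_{n+1}w_n-\eta/h_n)}{n+1}\Big),\qquad w_{n+1}=(w_n-\xi_{n+1})_+\frac{h_n}{h_{n+1}}.$$
Thus $w_n$ nearly follows Lindley's recursion for a queue. We use a quadratic test function, as in Kingman's bounds [10].

For a large $n_0$, let $\tau$ be the first $n\ge n_0$ with $h_n<1$ or $w_n>n^{1/8}$. For $n_0\le n<\tau$,
$$\log\frac{h_{n+1}}{h_n}=\frac{\kappa\xi_{n+1}w_n-\kappa\eta/h_n-a}{n}+O(n^{-7/4}),\qquad w_{n+1}=(w_n-\xi_{n+1})_++O(n^{-3/4}).$$
The function $\chi(w)=(w^2+w)/2$ is nonpositive on $[-1,0]$. For $w\ge0$, it therefore satisfies
$$\mathbb E\chi((w-\xi)_+)\ge\mathbb E\chi(w-\xi)=\chi(w)-\eta w+(1-\eta)/2.$$
Put $U_n=\log h_n+\kappa\chi(w_n)/n$ and $c=\kappa(1-3\eta)/2-a>0$. If $n_0$ is large, then for $n_0\le n<\tau$,
$$\mathbb E_n\Delta U_n\ge\frac c{2n},\qquad|\Delta U_n|\le Cn^{-7/8}.$$

With positive probability, the first $n_0$ samples all equal $1$. If $x_0=0$ and $\lambda_0$ is large, then $w_{n_0}=0$ and $h_{n_0}\ge e^2$ on this event. We condition on it.

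By Doob's inequality, the martingale part of the stopped process $U$ stays above $-1$ with probability at least $1-Cn_0^{-3/4}$. In that case, $\log h_n\ge1-\kappa\chi(w_n)/n>0$ for all finite $n\in[n_0,\tau]$.

It remains to control $w$. Choose $t>0$ with $\mathbb Ee^{-t\xi}<1$. Before $\tau$ we have $\mathbb E_ne^{tw_{n+1}}\le c'e^{tw_n}+2$ for some $c'<1$. Hence $\mathbb E[e^{tw_n};\,n\le\tau]\le C$. The probability of stopping because $w_n>n^{1/8}$ is then at most $C\sum_{n\ge n_0}e^{-tn^{1/8}}$.

For $n_0$ large, $\tau=\infty$ with positive probability. On this event $\lambda_n\ge1/(\sqrt\nu\,\gamma_{n+1})$ for all $n\ge n_0$, so $\bar\lambda_n\to\infty$. This completes the proof of Theorem 2.1. ∎

**Remark.** Two questions are not settled here: the critical constant for a deterministic matrix when $a\ne b$, and the admissible steps when $\mathcal S$ is unbounded.
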